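# The sharp condition number for uniform penalty parameters in the ADMM-based SQP method

Claude

*Autonomous unpublished manuscript*

## Abstract

The ADMM-based SQP method of Liu and Jian minimizes a smooth nonconvex sum $f(x)+g(y)$ subject to $Ax+By=b$. Its known penalty bound uses the least eigenvalue of $BB^T$. We ask whether the spectrum of $AA^T+BB^T$, lying in $[\sigma,K\sigma]$, can be used instead. We assume that the gradients are $\ell$-Lipschitz, that the objective is level-bounded on the feasible set, and that the regularized models have curvature in $[\mu,M]$ with $\mu\ge\ell$. We prove that a sufficient penalty depending only on these constants exists for all $\ell,\mu,M$ if and only if $K\le3+2\sqrt2$. For fixed $\ell,\mu,M$, we determine the admissible excess up to absolute factors. In particular, linearized ADMM needs a proximal weight of order $K\ell$. Below that order, each large penalty admits a three-variable problem with an attracting infeasible cycle.

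**Keywords:** Nonconvex optimization; SQP; ADMM; Rank condition; Penalty parameter; Counterexample

## 1 Introduction

Splitting methods replace a large structured optimization problem by a sequence of small ones. We study them on the model

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\tag{1}$$

where $f:R^{n_1}\to R$ and $g:R^{n_2}\to R$ are smooth and possibly nonconvex, and $b\in R^m$.

Analyses of the alternating direction method of multipliers (ADMM) for nonconvex problems usually let one smooth block control the whole multiplier. The matrix of that block must then be surjective, or its range must contain the other range [1–4]. The tight results of Themelis and Patrinos [5] use the same hypothesis. It can be avoided by changing the algorithm: Zhang and Luo [6] add smoothing and a small dual step, Kong and Monteiro [7] damp the multiplier, and Maia et al. [8] update it adaptively. The recent preprint [9] keeps the standard update for particular splittings of nonsmooth composite problems.

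Sequential quadratic programming (SQP), by contrast, normally requires only that the constraints be linearly independent, say

$$\sigma I\preceq AA^T+BB^T\preceq K\sigma I,\qquad\sigma>0.\tag{2}$$

Liu and Jian [10] combined the two methods, allowing Bregman terms and freely varying bounded Hessian approximations. They proved convergence when $BB^T\succeq\sigma_0I$ and the penalty $\beta$ exceeds an explicit multiple of $1/\sigma_0$. Since both blocks of their problem are smooth, it is natural to ask whether (2) also yields such a bound.

In this paper, we show that the answer depends on $K$. Let $\ell$ be a Lipschitz constant of the gradients, and let the regularized models have curvature in $[\mu,M]$, where $0<\ell\le\mu\le M$. Put

$$\chi:=\frac{(K-1)^2}{4K},\qquad \rho:=\rho_1+\rho_2,\qquad\rho_1:=\frac\ell\mu,\qquad\rho_2:=\frac{M+\mu}{2\sqrt{\mu M}}-1.\tag{3}$$

For objectives that are level-bounded on the feasible set, we prove the following.

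- If $\chi\le1+1/(16\rho)$, both convergence theorems of [10] hold once $\beta\sigma$ exceeds an explicit function of $\ell,\mu,M$. The algorithm is unchanged, and neither block needs full row rank.
- If $\chi>1+32/\rho$, no function of $\ell,\mu,M,K$ has this property. For each large $\beta$ we construct a problem, depending on $\beta$, and a bounded run with no feasible cluster point.

As $\rho$ can be arbitrarily large, the exact boundary for the whole class is $\chi=1$. This means $K=3+2\sqrt2$, or condition number $1+\sqrt2$ for $[A\ B]$. To our knowledge, neither direction was known.

Our potential function uses the successive-difference estimate of He and Yuan [11], which Hong et al. [12] combined with a Lagrangian for an unsplit nonconvex method. Bounding a potential by the objective at a nearby feasible point follows [3]. Rotating orbits and locally quadratic attracting cycles were used for the heavy-ball method in [13, 14]. The new ingredients are a multiplier assembled from both blocks, an inequality that is sharp at an angle of $45^\circ$, and an orbit with two frequencies.

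Section 2 recalls the method. Section 3 proves convergence, Sect. 4 gives the counterexamples, and Sect. 5 concludes.

**Notation.** Norms are Euclidean, $\|x\|_H^2:=x^THx$, and $\Delta a^k:=a^k-a^{k-1}$ for any sequence. We write
$$z:=(x,y),\quad w:=(z,\lambda),\quad F(z):=f(x)+g(y),\quad E:=[A\ B],\quad\mathcal F:=\{z:Ez=b\}.$$

## 2 Preliminaries and ADMM-based SQP method

We need the semialgebraic case of the uniformized Kurdyka–Łojasiewicz inequality.

**Lemma 1** ([15]) *Let $G$ be a semialgebraic $C^1$ function on a Euclidean space, equal to $G_*$ on a compact set $\Omega$. There are $\epsilon>0$ and a concave function $\varphi:[0,\epsilon)\to R_+$, with $\varphi'>0$ on $(0,\epsilon)$, such that $\varphi'(G(\xi)-G_*)\|\nabla G(\xi)\|\ge1$ whenever $d(\xi,\Omega)<\epsilon$ and $0<G(\xi)-G_*<\epsilon$.*

Let $\Delta_\phi(x,x'):=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$ be the Bregman distance of $\phi$.

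**Algorithm 1** ([10]) Choose $w^0$, $\beta>0$ and strongly convex kernels $\phi,\psi$. For $k\ge1$, choose symmetric matrices $H^x_{k-1},H^y_{k-1}$, put $P_k(x,y):=\frac\beta2\|Ax+By-b-\lambda^{k-1}/\beta\|^2$, and compute

$$\begin{aligned}
x^k&=\arg\min_x\big\{\nabla f(x^{k-1})^Tx+\tfrac12\|x-x^{k-1}\|^2_{H^x_{k-1}}+\Delta_\phi(x,x^{k-1})+P_k(x,y^{k-1})\big\},\\
y^k&=\arg\min_y\big\{\nabla g(y^{k-1})^Ty+\tfrac12\|y-y^{k-1}\|^2_{H^y_{k-1}}+\Delta_\psi(y,y^{k-1})+P_k(x^k,y)\big\},\\
\lambda^k&=\lambda^{k-1}-\beta(Ax^k+By^k-b).
\end{aligned}$$

Set
$$d^k:=\Delta z^k,\qquad r^k:=Ez^k-b,\qquad Y^k:=B\Delta y^k,\qquad\tilde\lambda^k:=\lambda^k+\beta Y^k.$$
Let $v^k:=(v_x^k,v_y^k)$, where $v_x^k:=H^x_{k-1}\Delta x^k+\nabla\phi(x^k)-\nabla\phi(x^{k-1})$ and $v_y^k$ is defined likewise. The optimality conditions and the multiplier update become

$$u^k:=\nabla F(z^{k-1})+v^k=(A^T\tilde\lambda^k,\,B^T\lambda^k),\qquad\Delta\lambda^k=-\beta r^k.\tag{4}$$

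The case $v^k=\mu d^k$ is linearized ADMM with proximal weight $\mu$.

## 3 Convergence analysis

Fix $0<\ell\le\mu\le M$ and put $\bar\mu:=\sqrt{\mu M}$.

**Assumption 1** Condition (2) holds, $\nabla f$ and $\nabla g$ are $\ell$-Lipschitz, and the sublevel sets of $F$ on $\mathcal F$ are bounded.

**Assumption 2** The kernel $\phi$ is $\sigma_\phi$-strongly convex with $\ell_\phi$-Lipschitz gradient. For all $k$, we have $H_k^x+\sigma_\phi I\succeq\mu I$ and $H_k^x+\ell_\phi I\preceq MI$. The same holds for $\psi$ and $H_k^y$.

The function $\phi+\frac12\|\cdot\|_{H_k^x}^2$ is then $\mu$-strongly convex with $M$-Lipschitz gradient, and similarly for $y$. Hence (4) determines the iterates. By [16, Theorem 2.1.12], each of the pairs $(v_x^k,\Delta x^k)$ and $(v_y^k,\Delta y^k)$ satisfies

$$\|v\|^2+\mu M\|d\|^2\le(\mu+M)\langle v,d\rangle.\tag{5}$$

So does $(v^k,d^k)$. With $D_k:=\langle v^k,d^k\rangle$, we have

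$$\mu\|d^k\|^2\le D_k\le M\|d^k\|^2,\qquad\max\{\|v^k\|,\ell\|d^k\|\}\le\sqrt{MD_k}.\tag{6}$$

**Assumption 3** For some $\gamma\in(0,1/(4\rho)]$, with $\Lambda:=\gamma+1/\gamma$,
$$\chi\le1+\gamma/4,\qquad\beta\sigma\ge4500\,M\Lambda.$$

Assumptions 1–3 are in force throughout this section. Define $c,s>0$ by $c^2+s^2=1$ and $c^2/s^2=1+\gamma/4$. Then

$$c\ge\frac{K-1}{K+1},\qquad\frac1{s^2}=2+\frac\gamma4,\qquad\tau:=c^2-s^2=\frac{\gamma s^2}4\le\frac\gamma8.$$

We first divide the multiplier space between the two blocks.

**Lemma 2** *There are a decomposition $R^m=\mathcal U\oplus\mathcal V$, with projector $\Pi$ onto $\mathcal U$ along $\mathcal V$, and a matrix $T$ such that*
$$T(A^T\eta,B^T\eta')=\Pi\eta+(I-\Pi)\eta'\quad\forall\eta,\eta',\qquad\|T\|^2\le2/\sigma.$$
*Moreover, for $p\in\mathcal U$ and $q\in\mathcal V$,*
$$|\langle p,q\rangle|\le c\|p\|\|q\|,\qquad\max\{\|p\|,\|q\|\}\le\|p+q\|/s.\tag{7}$$

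*Proof* Let $S:=EE^T$. Choose a basis with $\xi_i^TS\xi_j=\delta_{ij}$ and $\xi_i^TAA^T\xi_j=t_i\delta_{ij}$. Then $\xi_i^TBB^T\xi_j=(1-t_i)\delta_{ij}$. Let $\mathcal U$ be spanned by the $\xi_i$ with $t_i\ge\frac12$, and $\mathcal V$ by the others. The map
$$T(u_x,u_y):=\sum_{t_i\ge1/2}\frac{\langle A^T\xi_i,u_x\rangle}{t_i}\xi_i+\sum_{t_i<1/2}\frac{\langle B^T\xi_i,u_y\rangle}{1-t_i}\xi_i$$
satisfies the stated identity. Bessel's inequality gives $\sigma\|Tu\|^2\le\|Tu\|_S^2\le2\|u\|^2$.

For unit vectors $p\in\mathcal U$ and $q\in\mathcal V$ we have $\|p+q\|_S=\|p-q\|_S$, so $\|p\pm q\|^2\le K\|p\mp q\|^2$. Thus $|\langle p,q\rangle|\le(K-1)/(K+1)$, which is Wielandt's inequality. The second part of (7) follows by completing a square. ∎

Put $p^k:=\Pi Y^k$ and $q^k:=Y^k-p^k$. We introduce the mixed multiplier
$$\nu^k:=Tu^k=\lambda^k+\beta p^k=\tilde\lambda^k-\beta q^k.$$
For $k\ge2$, let $e^k:=\Delta\nu^k/\beta$ and $a^k:=-\Delta\tilde\lambda^k/\beta=r^k-\Delta Y^k$. By (4), (6) and Lemma 2,

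$$r^k=\Delta p^k-e^k,\qquad a^k=-\Delta q^k-e^k,\qquad\|e^k\|\le\frac{\sqrt{2M/\sigma}}\beta\big(\sqrt{D_k}+2\sqrt{D_{k-1}}\big).\tag{8}$$

The potential function is built from
$$\begin{aligned}
L_k&:=F(z^k)-\langle\tilde\lambda^k,r^k\rangle,\\
N_k&:=Q_k+\tfrac\beta2(\|r^k\|^2+\|Y^k\|^2),& Q_k&:=\tfrac1{2\bar\mu}\|v^k\|^2+\tfrac\ell2\|d^k\|^2,\\
W_k&:=\langle q^k,\Delta p^k\rangle+V_k,& V_k&:=\tfrac12\|p^k\|^2-\tfrac\tau2\|p^{k-1}\|^2+\tfrac{s^2}2\|\Delta p^k\|^2.
\end{aligned}$$

**Lemma 3** *For $k\ge2$,*
$$\Delta L_k\le-\tfrac12D_k+\beta\big(\langle a^k,r^{k-1}\rangle-\|Y^k\|^2\big),\qquad\Delta N_k\le\rho D_k-\tfrac\beta2\|a^k-r^{k-1}\|^2.$$

*Proof* Note that $A\Delta x^k=\Delta r^k-Y^k$. The descent lemma, (4) and $\ell\|d^k\|^2\le D_k$ give
$$F(z^k)-F(z^{k-1})\le\langle u^k,d^k\rangle-\tfrac12D_k=\langle\tilde\lambda^k,\Delta r^k\rangle-\beta\|Y^k\|^2-\tfrac12D_k.$$
Subtracting $\Delta\langle\tilde\lambda^k,r^k\rangle=\langle\tilde\lambda^k,\Delta r^k\rangle-\beta\langle a^k,r^{k-1}\rangle$ proves the first inequality.

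Taking differences in (4), we obtain
$$\begin{aligned}\langle\Delta u^k,d^k\rangle&=-\beta\langle r^k,\Delta r^k\rangle+\beta\langle\Delta Y^k,\Delta r^k-Y^k\rangle\\&=-\tfrac\beta2\Delta\big(\|r^k\|^2+\|Y^k\|^2\big)-\tfrac\beta2\|a^k-r^{k-1}\|^2.\end{aligned}\tag{9}$$
On the other hand, Young's inequality, (5) and (6) give
$$\begin{aligned}\langle\Delta u^k,d^k\rangle&\ge D_k-(\|v^{k-1}\|+\ell\|d^{k-1}\|)\|d^k\|\\&\ge\Delta Q_k+D_k-\frac{\|v^k\|^2+\bar\mu^2\|d^k\|^2}{2\bar\mu}-\ell\|d^k\|^2\ \ge\ \Delta Q_k-\rho D_k.\end{aligned}$$
Comparison with (9) proves the second inequality. ∎

The next lemma is the source of the constant $3+2\sqrt2$: its right-hand side vanishes at the angle where $c=s$.

**Lemma 4** *For $k\ge3$,*
$$\Delta W_k-\langle\Delta q^k,\Delta p^{k-1}\rangle-\|Y^k\|^2\le\tau\|\Delta p^{k-1}\|^2.$$

*Proof* Write $p,p',p'',q$ for $p^k,p^{k-1},p^{k-2},q^k$. The left-hand side equals
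$$\Delta V_k-\|p\|^2-\|q\|^2-\langle q,p+2p'-p''\rangle.$$
By (7), it is at most $\Delta V_k-\|p\|^2+\frac{c^2}4\|p+2p'-p''\|^2$. Expanding with $c^2=s^2+\tau$ and $2s^2+\tau=1$ shows that this equals
$$\tau\|p'-p''\|^2-\tfrac{s^2}4\|p+p''\|^2-\tfrac\tau4\|p-2p'+p''\|^2.\qquad∎$$

For $k\ge2$, define
$$\Phi_k:=L_k+\gamma N_k+\beta W_k+\tfrac18D_k+\tfrac1{16}D_{k-1},\qquad\bar z^k:=z^k-T^Tr^k.$$
The point $\bar z^k$ is feasible because $TE^T=I$.

**Lemma 5** *We have $\Delta\Phi_k\le-\frac1{32}(D_k+D_{k-1}+D_{k-2})$ for $k\ge3$, and $\Phi_k\ge F(\bar z^k)$ for $k\ge2$.*

*Proof* Put $Z:=\|\Delta q^k+\Delta p^{k-1}\|$ and $\epsilon:=\|e^k\|+\|e^{k-1}\|$. Relations (7) and (8) yield
$$\langle a^k,r^{k-1}\rangle\le-\langle\Delta q^k,\Delta p^{k-1}\rangle+\epsilon Z/s+\epsilon^2/4,$$
$$\|a^k-r^{k-1}\|^2\ge Z^2-2\epsilon Z,\qquad\tau\|\Delta p^{k-1}\|^2\le\gamma Z^2/4.$$
Since $\gamma\rho\le\frac14$, Lemmas 3 and 4 give
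$$\Delta(L_k+\gamma N_k+\beta W_k)\le-\tfrac14D_k+\beta\Big[-\tfrac\gamma4Z^2+\big(\gamma+\tfrac1s\big)\epsilon Z+\tfrac14\epsilon^2\Big].$$
Maximizing over $Z$ bounds the bracket by $(2\gamma+4/\gamma+3/4)\epsilon^2\le5\Lambda\epsilon^2$. By (8) and the Cauchy–Schwarz inequality,
$$5\Lambda\beta\epsilon^2\le\frac{140M\Lambda}{\beta\sigma}(D_k+D_{k-1}+D_{k-2}),$$
and the coefficient is at most $\frac1{32}$. Adding the increment of the last two terms of $\Phi_k$ proves the first assertion.

For the second, we omit the index $k$ on vectors. By (8),
$$L_k+\beta\langle q,\Delta p\rangle=F(z)-\langle\nu,r\rangle+\beta\langle q,e\rangle.\tag{10}$$
Using (7) and $p^{k-1}=p-r-e$, we find
$$\langle q,e\rangle\ge-\tfrac\gamma4\|Y\|^2-\big(\tfrac2\gamma+\tfrac14\big)\|e\|^2,\qquad V_k\ge-\tfrac\gamma4\big(\|Y\|^2+\|r\|^2+\|e\|^2\big).$$
Therefore
$$L_k+\gamma N_k+\beta W_k\ge F(z)-\langle\nu,r\rangle+\tfrac{\beta\gamma}4\|r\|^2-5\Lambda\beta\|e\|^2,$$
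and $5\Lambda\beta\|e\|^2\le\frac1{32}(D_k+D_{k-1})$ by (8). Finally, $\|\nabla F(z)-u\|\le2\sqrt{MD_k}$ and $\nu=Tu$, so
$$|F(z)-\langle\nu,r\rangle-F(\bar z)|\le2\sqrt{MD_k}\|T^Tr\|+\tfrac\ell2\|T^Tr\|^2\le\tfrac1{32}D_k+\tfrac{65M}\sigma\|r\|^2.\tag{11}$$
As $\beta\gamma/4\ge65M/\sigma$, the second assertion follows. ∎

We can now prove global convergence.

**Theorem 1** *Under Assumptions 1–3, the sequence $\{w^k\}$ is bounded, $\sum_k\|\Delta w^k\|^2<\infty$, and every cluster point is a KKT point of (1).*

*Proof* Lemma 5 gives $F(\bar z^k)\le\Phi_2$, so $\{\bar z^k\}$ is bounded and $\{\Phi_k\}$ is bounded below. Hence $\sum D_k<\infty$. By (6) and (8), the sequences $d^k$, $Y^k$, $e^k$ and $r^k$ are square summable. Consequently $z^k$, $u^k$ and $\lambda^k=Tu^k-\beta p^k$ are bounded. By (4), $\nabla F(z^k)-E^T\lambda^k\to0$ and $Ez^k-b\to0$. ∎

For semialgebraic data, the usual argument of [15] gives strong convergence.

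**Theorem 2** *If Assumptions 1–3 hold and $f,g$ are semialgebraic, then $\sum_k\|\Delta w^k\|<\infty$ and $\{w^k\}$ converges to a KKT point.*

*Proof* Let $\theta_k:=\|d^k\|+\|d^{k-1}\|$. In this proof, constants may depend on all the data. By (8), (10) and (11), we have $t_k:=(\Phi_k-F(\bar z^k))^{1/2}=O(\theta_k)$. By (4), $\nabla F(\bar z^k)-E^T\lambda^k=O(\theta_k)$. Thus the semialgebraic function $G(z,t):=F(z)+t^2$ on the affine space $\mathcal F\times R$ satisfies
$$G(\bar z^k,t_k)=\Phi_k,\qquad\|\nabla G(\bar z^k,t_k)\|=O(\theta_k),\qquad\Phi_k-\Phi_{k+1}\ge\tfrac\mu{64}\theta_{k+1}^2.$$

Let $\Phi_*:=\lim\Phi_k$. If some $\Phi_k$ equals $\Phi_*$, then $\theta_j=0$ for $j>k$. Otherwise, apply Lemma 1 to the cluster set of $(\bar z^k,t_k)$ and put $\varphi_k:=\varphi(\Phi_k-\Phi_*)$. For large $k$, concavity gives $\theta_{k+1}^2\le C\theta_k(\varphi_k-\varphi_{k+1})$, and hence
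$$2\theta_{k+1}\le\theta_k+C(\varphi_k-\varphi_{k+1}).$$
Summation yields $\sum\theta_k<\infty$. Since $\Delta\lambda^k=O(\theta_k)$, Theorem 1 completes the proof. ∎

*Remark 1* Condition (2) and the bound on $\chi$ enter only through Lemma 2. If $BB^T\succeq\sigma I$, that lemma holds with $\mathcal U=\{0\}$ for every $K$. This is the setting of [10], and it includes the unsplit method, in which all variables form one block. If $AA^T\succeq\sigma I$, one takes $\mathcal V=\{0\}$.

*Remark 2* The estimates (6) and the bounds on $F$ and $\langle\Delta u^k,d^k\rangle$ in Lemma 3 can be derived block by block. Each block may therefore have its own triple $\ell\le\mu\le M$, as in [10]. One then uses the larger $\rho$ and the larger $M$.

## 4 Sharpness analysis

We now drop Assumption 3. Given $\ell,\mu,M$, we say that the method *fails beyond* $\chi_0$ if the following holds for every $K$ with $\chi>\chi_0$. There is $\sigma>0$ such that, for each sufficiently large $\beta$, some data satisfying Assumptions 1 and 2 admit a bounded run with $\inf_k\|r^k\|>0$. In all our examples, $b=0$, the kernels are quadratic, and $f,g$ are coercive and semialgebraic.

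The freedom in the Hessian approximations is described by a converse of (5).

**Lemma 6** *Let a sequence $\{w^k\}$ satisfy $\Delta\lambda^k=-\beta r^k$, and define $v^k$ by (4). If $(v_x^k,\Delta x^k)$ and $(v_y^k,\Delta y^k)$ satisfy (5) for all $k$, then $\{w^k\}$ is a run of Algorithm 1 with $\phi,\psi=\frac\mu2\|\cdot\|^2$ and matrices satisfying Assumption 2.*

*Proof* Inequality (5) says that $h:=v-\frac{M+\mu}2d$ has norm at most $\frac{M-\mu}2\|d\|$. A multiple of a Householder reflection or of the identity gives a symmetric $J$ with $Jd=h$ and $\|J\|\le\frac{M-\mu}2$. Take $H=\frac{M-\mu}2I+J$. ∎

Given $\chi_0$, redefine $c\in(0,1)$ by $c^2/(1-c^2)=\chi_0$. Choose unit vectors $\xi,\eta\in R^2$ with $\xi^T\eta=c$, and let $\xi_\perp,\eta_\perp$ be their rotations through a right angle. The matrix $\xi_\perp\xi_\perp^T+\eta_\perp\eta_\perp^T$ has eigenvalues $1\pm c$. In each example, $EE^T$ is this matrix plus a positive semidefinite term of size $O(1/\beta)$, with one further diagonal entry $1$ in Proposition 3. So (2) holds with $\sigma=1-c$ whenever $\chi>\chi_0$ and $\beta$ is large.

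We identify $\mathbb C^n$ with $R^{2n}$ and describe a sequence $a^k=ae^{ik\omega}$ by its amplitude $a$. Then $\Delta$ is multiplication by $\delta:=1-e^{-i\omega}$, and $-\delta^2=|\delta|^2e^{-i\omega}$. For $\delta\ne0$, the definition of $\tilde\lambda$ and the multiplier update are equivalent to

$$\beta B\Delta y=\tilde\lambda-\lambda,\qquad\beta A\Delta x=(1-\delta^2)\lambda-\tilde\lambda.\tag{12}$$

The first two examples share the data
$$A=\xi_\perp,\qquad B=[\,\eta_\perp\ \ \varepsilon\beta^{-1/2}\eta\,],\qquad f(x)=\tfrac t2|x|^2,$$
with $\varepsilon>0$ and $0<t\le\ell$. Put $\alpha:=t(1-\delta)+\mu\delta$ and choose the amplitudes
$$\lambda=\sqrt\beta\,\eta,\qquad x=\frac{(1-\delta^2)\xi_\perp^T\lambda}{\beta\delta+\alpha},\qquad\tilde\lambda=\sqrt\beta\,c(1-\delta^2)\xi+\alpha x\xi_\perp,\qquad y=\frac{B^{-1}(\tilde\lambda-\lambda)}{\beta\delta}.$$
They satisfy (12), and also the $x$-part of (4) with $v_x=\mu\Delta x$. Moreover,

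$$B^T\lambda=(0,\varepsilon),\qquad\lim_{\beta\to\infty}\Delta y=(0,\Gamma/\varepsilon),\qquad\Gamma:=c^2(1-\delta^2)-1=c^2\Big(|\delta|^2e^{-i\omega}-\frac1{\chi_0}\Big).\tag{13}$$

**Proposition 1** *The method fails beyond $16/\rho_1$, already for linearized ADMM with weight $\mu$, three real variables and two constraints. The run is a locally attracting cycle whose primal diameter has a positive limit as $\beta\to\infty$. Near the cycle, the matrices $H_k^x,H_k^y$ are the exact Hessians.*

*Proof* Take $t=\ell/2$, $H_k^x=t$, $H_k^y=tI$ and kernels $\frac{\mu-t}2\|\cdot\|^2$. Then $v^k=\mu d^k$.

We first choose the frequency. Let $n:=1+\mu/t\in[3,3/\rho_1]$. The numbers $4\sin^2(\pi/N)$, $N\ge6$, decrease from $1$ to $0$ with consecutive ratios below $3$. So some $\omega=2\pi/N$ gives $n|\delta|^2\in[\frac14,\frac34]$. Define $\chi_0$ by $1/\chi_0=|\delta|^2-n|\delta|^4$. Then
$$\chi_0\le16n/3\le16/\rho_1,\qquad\Gamma=c^2|\delta|^4(n-1/\bar\delta).$$
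Hence $\varepsilon^2:=t(n-1/\delta)\Gamma$ is positive, and

$$\varepsilon-\mu\Gamma/\varepsilon=-t(1-\delta)\Gamma/(\delta\varepsilon).\tag{14}$$

Multiply all amplitudes by a common phase and take real parts of the sequences. This gives an $N$-periodic real sequence, with $y^k\to(0,s_k)$ as $\beta\to\infty$. For all but finitely many phases, $s_1,\dots,s_N$ are distinct and every $r^k=-\Delta\lambda^k/\beta$ is nonzero. Fix such a phase. The sequence is a run provided that
$$\nabla g(y^k)=g_k:=B^T\lambda^{k+1}-\mu\Delta y^{k+1}.$$
By (13) and (14), $g_k\to(0,-ts_k)$.

Next we construct $g$. Choose a continuous piecewise linear function $h$ with $h(s_k)=-ts_k$. Give it slope $t$ on a short interval around each $s_k$ and on the two outer rays, and interpolate linearly elsewhere. If the intervals are short enough, $h$ is $\frac34\ell$-Lipschitz. Put
$$g_0(y):=\tfrac t2y_1^2+\int_0^{y_2}h,\qquad g(y):=g_0(y)+\sum_{k=1}^N\vartheta_k(y)\langle g_k-\nabla g_0(y^k),y\rangle.$$
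Here the $\vartheta_k$ are fixed semialgebraic $C^2$ cutoffs with disjoint compact supports, and $\vartheta_k=1$ near $(0,s_k)$. The sum tends to zero in $C^2$. For large $\beta$, the function $g$ is therefore coercive and semialgebraic, and $\nabla g$ is $\ell$-Lipschitz. It also satisfies $\nabla g(y^k)=g_k$ and $\nabla^2g=tI$ near each $y^k$.

It remains to prove attraction. Near every point of the cycle, the iteration is affine. Its linear part is the iteration for $F=\frac t2\|z\|^2$, for which
$$\langle\Delta u^k,d^k\rangle=\langle\mu d^k-(\mu-t)d^{k-1},d^k\rangle\ge t\|d^k\|^2+\tfrac{\mu-t}2\Delta\|d^k\|^2.$$
Identity (9) holds for every run, so $d^k\to0$. By (4), $E^T\Delta\lambda^k\to0$, whence $Ez^k\to0$. Also $tz^k-E^T\lambda^k\to0$, and therefore $w^k\to0$. The linear part thus has spectral radius below one. ∎

Varying the Hessian approximations causes failure even without nonconvexity.

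**Proposition 2** *If $\rho_2>0$, the method fails beyond $3+4/\rho_2$, with $f$ and $g$ strongly convex and quadratic.*

*Proof* Take $\chi_0=3+4/\rho_2$ and $g=\frac t2\|y\|^2$, and keep the complex sequences above. Choose $\omega$ with $\cos\omega=c^2$. Then (13) gives $\Gamma=(1-c^2)e^{-2i\omega}$, and
$$\frac{\operatorname{Re}\Gamma}{|\Gamma|}=2c^4-1>1-4(1-c^2)=\frac1{1+\rho_2}=\frac{2\bar\mu}{M+\mu}.$$
With $\varepsilon^2=\bar\mu|\Gamma|$, this says that the pair $(\varepsilon,\Gamma/\varepsilon)$ satisfies (5) strictly. Now $v_y=B^T\lambda-t(1-\delta)y$. For a fixed small $t$ and all large $\beta$, the pair $(v_y,\Delta y)$ therefore satisfies (5). Rotation preserves (5), so Lemma 6 applies. The residual $\|r^k\|=|\delta|\beta^{-1/2}$ is a positive constant. ∎

To reach $\chi_0=1$, we use two frequencies. A fast rotation makes $\langle v,d\rangle$ positive in total but negative in the $y$-block. A slow rotation transfers the surplus of the $x$-block to the $y$-block.

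**Proposition 3** *If $\rho_2\ge6$, the method fails beyond $1+10/\rho_2$.*

*Proof* Take $\chi_0=1+10/\rho_2$, so that $c^2>\frac12$. Let $x,y\in\mathbb C^4$, $\lambda\in\mathbb C^3$ and
$$A=\begin{pmatrix}\xi_\perp&\varepsilon_1\beta^{-1/2}\xi&0&0\\0&0&2^{-1/2}&0\end{pmatrix},\qquad B=\begin{pmatrix}\eta_\perp&\varepsilon_2\beta^{-1/2}\eta&0&0\\0&0&2^{-1/2}&0\end{pmatrix}.$$
With $t=\ell/3$, set
$$f(x)=t\operatorname{Re}(\bar x_3x_4)+t\,d(x,\mathcal B)^2,\qquad g=f,$$
where $\mathcal B$ is a ball about the origin containing the primal sequences below. These functions are coercive and semialgebraic, with $\ell$-Lipschitz gradients. The distance term and its gradient vanish along the sequences.

The first two coordinates of $x,y,\lambda$ rotate with $\omega=\pi/2$, so $1-\delta^2=1-2i$. In these coordinates, choose
$$\lambda=\sqrt\beta\,\eta,\qquad\tilde\lambda=\sqrt\beta\,c(1-i)\xi,$$
and determine $x,y$ from (12). Then (4) gives
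$$\begin{aligned}v_x&=\big(0,\ \varepsilon_1c(1-i)\big),&\Delta x&=\big(O(\beta^{-1/2}),\ -ic/\varepsilon_1\big),\\v_y&=(0,\ \varepsilon_2),&\Delta y&=\big(O(\beta^{-1/2}),\ (c^2-1-ic^2)/\varepsilon_2\big).\end{aligned}$$
Choose $\varepsilon_1,\varepsilon_2$ so that $|v|=\bar\mu|d|$ in each second coordinate. The contributions to $\langle v,d\rangle$ are $c^2$ for $x$ and $c^2-1$ for $y$. In both second coordinates, $|v||d|\le\sqrt2c^2$.

The remaining coordinates rotate with $\omega=\beta^{-2}$. With the corresponding $\delta$ and $\kappa:=(2\bar\mu)^{-1/2}$, choose
$$x_4=y_4=\frac\kappa\delta,\qquad y_3=-\frac{\bar\mu\kappa}t,\qquad\lambda_3=\frac{\sqrt2\,t(1-\delta)\kappa}\delta,\qquad x_3=-y_3-\frac{\sqrt2\,\delta\lambda_3}\beta.$$
The multiplier update holds. In these coordinates, (4) gives
$$v_x=\big(\beta\delta y_3/2,\ -t(1-\delta)x_3\big)\to(0,-\bar\mu\kappa),\qquad v_y=\big(0,\ -t(1-\delta)y_3\big)\to(0,\bar\mu\kappa)$$
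as $\beta\to\infty$, while $\Delta x$ and $\Delta y$ both tend to $(0,\kappa)$. The limiting contributions to $\langle v,d\rangle$ are $-\frac12$ for $x$ and $\frac12$ for $y$.

The two rotations occupy different coordinates, so both sides of (5) are independent of $k$. For each full block,
$$\lim\langle v,d\rangle=c^2-\tfrac12,\qquad\lim\big(\|v\|^2+\mu M\|d\|^2\big)\le2\bar\mu\big(\sqrt2c^2+\tfrac12\big).$$
Thus (5) holds for large $\beta$ if $(1+\rho_2)(2c^2-1)>2\sqrt2c^2+1$, that is, if
$$(1+\rho_2)(\chi_0-1)>(2\sqrt2+1)\chi_0+1.$$
The left side is $10+10/\rho_2$, and the right side is less than $5+40/\rho_2$. So the inequality holds for $\rho_2\ge6$, and Lemma 6 applies. Again $\|r^k\|$ is a positive constant. ∎

Call $\bar\beta$ a *uniform penalty bound* for $(\ell,\mu,M,K)$ if, under Assumptions 1 and 2, the inequality $\beta\sigma\ge\bar\beta$ forces every cluster point of every run to be a KKT point.

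**Theorem 3** *Let $0<\ell\le\mu\le M$ and $K\ge1$, and define $\chi,\rho$ by (3).*

1. *If $\chi\le1+1/(16\rho)$, a uniform penalty bound exists.*
2. *If $\chi>1+32/\rho$, none exists, even for coercive semialgebraic $f,g$ and quadratic kernels.*
3. *A uniform penalty bound exists for every triple $(\ell,\mu,M)$ if and only if $K\le3+2\sqrt2$.*

*Proof* Part 1 is Theorem 1 with $\gamma=1/(4\rho)$.

For part 2, use Proposition 1 if $\rho_1\ge\rho/2$. Otherwise $\rho_2>\rho/2$. Then Proposition 2 for $\rho_2\le6$, or Proposition 3 for $\rho_2\ge6$, gives failure beyond $1+16/\rho_2\le1+32/\rho$.

Finally, $\chi\le1$ is equivalent to $K\le3+2\sqrt2$, and in that case part 1 applies. If $\chi>1$, fix any $\ell\le\mu$. Since $\rho\to\infty$ as $M\to\infty$, part 2 applies for large $M$. ∎

*Remark 3* For linearized ADMM, $M=\mu$ and $\rho=\ell/\mu$. Theorem 3 gives a uniform penalty bound if $\mu\ge4K\ell$. Proposition 1 excludes one if $\ell\le\mu\le(K-2)\ell/64$. The required proximal weight is therefore of exact order $K\ell$.

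## 5 Conclusions

Under Assumptions 1 and 2, the spectrum of $AA^T+BB^T$ supplies a penalty bound for all curvature ranges exactly when $[A\ B]$ has condition number at most $1+\sqrt2$. For fixed curvature bounds, the critical value of $\chi-1$ lies between $1/(16\rho)$ and $32/\rho$. Any linearly independent constraints can be brought into the admissible range by approximately orthonormalizing the rows. By Remark 1, the restriction on $K$ is a cost of splitting the QP subproblem.

Our counterexamples depend on $\beta$, so they concern penalty rules and do not show that one problem defeats every penalty. The examples attaining the sharp constant use specially chosen Hessian approximations. It remains open to find the exact critical value for fixed $\ell,\mu,M$, and to decide whether particular quasi-Newton updates admit a larger one.
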